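# When Is the Cluster Subpacking Formulation of the Generalized Minimum Spanning Tree Problem Exact?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Feremans, Labbé and Laporte showed that the four strongest of eight formulations for the *Generalized Minimum Spanning Tree Problem* (GMSTP) have the same linear relaxation. We determine all cluster graphs and cluster sizes for which this relaxation is exact on every instance. Call a cluster nontrivial if it has at least two vertices. Exactness holds if and only if no two nontrivial clusters are joined by three internally disjoint paths of the cluster graph, and no cycle of length at least four consists only of nontrivial clusters. In these cases the relaxation also has the integer decomposition property. For unrestricted cluster sizes we obtain a dichotomy. On a fixed connected cluster graph, either the relaxation is the convex hull of the solutions for all sizes, or integer descriptions of this hull in the edge and vertex variables need coefficients exponential in the common cluster size.

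**Keywords**: generalized spanning trees, integral polytopes, forbidden subgraphs, integer decomposition, facets.

# 1 Introduction

Consider an undirected graph $G=(V,E)$ whose vertices are partitioned into *clusters* $V_k$, $k\in K$, with no edge inside a cluster. A *Generalized Spanning Tree* (GST) is a tree of $G$ with exactly one vertex in each cluster. Given edge costs, the GMSTP asks for a cheapest GST. Myung, Lee and Tcha [12] proved the problem $NP$-hard. Feremans, Labbé and Laporte [4] compared eight formulations. They showed that four of them (*ucsub*, *dcsub*, *mflow* and *fcut*) define one polytope in the edge and vertex variables, and that this polytope lies inside those of the other four. Their analysis ranks the relaxations against each other. Here we compare the best one with the convex hull of the GSTs.

The *cluster graph* $H$ has a node for each cluster and a link between two clusters that may be joined by an edge. A cluster, or its node, is *trivial* if it has one vertex and *nontrivial* otherwise. We call a connected cluster graph with given cluster sizes *tame* if

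- **(T1)** no two nontrivial nodes are joined by three internally disjoint paths of $H$, and
- **(T2)** no cycle of $H$ of length at least four consists only of nontrivial nodes.

Our first result (Theorem 9) is that the common relaxation is exact on all instances with a given cluster graph and given sizes if and only if these data are tame. In the tame case, every integer point in $m$ times the polytope is a sum of $m$ GSTs. In every other case the lower bound falls short of the optimum for some edge costs between 1 and 2. The theorem also restricts the fractional extreme points of arbitrary instances, and it tells on which clusters integrality must be imposed (Corollary 10).

Our second result (Theorem 13) limits what further valid inequalities can achieve. Suppose that $H$ has a cycle of length at least four and that all clusters have size $N$. Then, for $N$ large enough, any prescribed positive integers occur, up to a common factor, as slacks of a facet of the convex hull. For fixed $H$, any integer description in the edge and vertex variables needs coefficients of size $2^{\Omega(N)}$. Thus, when sizes are unrestricted, the formulation of [4] is complete on every cluster graph on which some system with subexponential coefficients is complete.

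To our knowledge, exactness was previously understood at two extremes. With only trivial clusters, the relaxation is the spanning tree polytope of Edmonds [3], and the decomposition property is a theorem of Nash-Williams [13]. When the tree connecting the clusters is fixed, Pop, Kern and Still [14] solve the problem by linear programming. For general instances, further facets are given in [5], and a connection with the Boolean quadric polytope is developed in [6]. Goemans [8] and Margot, Prodon and Liebling [11] describe related tree polytopes on series-parallel graphs. Forbidden-structure characterizations for other network polyhedra appear in [1, 7]. The tools that we borrow are credited where they are used.

Section 2 fixes the notation. Section 3 treats two basic cases, and Section 4 builds every tame case from them. Section 5 gives three obstructions and completes the characterization, which Section 6 extends to two of the weaker formulations. Section 7 constructs the facets with large coefficients, and Section 8 concludes.

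# 2 Notations

For $S\subseteq V$, let $E(S)$ be the set of edges with both ends in $S$. Let $\delta(i)$ be the set of edges at vertex $i$. As in [4], $x$ is indexed by the edges and $y$ by the vertices, and $x(\cdot)$, $y(\cdot)$ denote sums over sets. We write $x(i:V_k)$ for the sum of $x$ over the edges between $i$ and $V_k$. For $x\ge0$, the function

$$\sigma(S)=y(S)-x(E(S))$$

is submodular. For a positive integer $m$, consider the following system in nonnegative variables.

***Undirected cluster subpacking formulation (ucsub), scaled by $m$***

$$
\begin{aligned}
y(V_k)&=m &&(k\in K), &&(1)\\
x(E)&=m(|K|-1), && &&(2)\\
\sigma(S)&\ge m &&(S\subseteq V,\ S\text{ includes a cluster}). &&(3)
\end{aligned}
$$

For $m=1$ its solution set is the polytope $\mathcal P_{ucsub}$ of [4], which we denote by $\mathcal P$. The upper bounds $x,y\le1$ are implied. For general $m$ the solution set is $m\mathcal P$. Since $m\le\sigma(S\cup V_k)\le\sigma(S)+y(V_k\setminus S)$, every solution satisfies

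$$\sigma(S)\ge y(S\cap V_k)\qquad(S\subseteq V,\ k\in K).\qquad(4)$$

We identify a GST with its incidence vector $(x,y)$ and denote the convex hull of the GSTs by $\mathcal Q$. Thus $\mathcal Q\subseteq\mathcal P$.

A *pattern* $(H,n)$ consists of a connected simple graph $H$ on $K$ and sizes $n_k\ge1$. We speak of *nodes* and *links* in $H$, and of *vertices* and *edges* in $G$. The graph $G(H,n)$ has $|V_k|=n_k$ and, for each link $kl$, all edges between $V_k$ and $V_l$. Every instance on the pattern arises from $G(H,n)$ by deleting edges. Deleting $e$ replaces $\mathcal P$ and $\mathcal Q$ by their faces $x_e=0$. Hence $\mathcal P=\mathcal Q$ holds for all instances on the pattern if and only if it holds for $G(H,n)$.

The pattern is *decomposable* if, on $G(H,n)$ and for every $m$, each integer point of $m\mathcal P$ is a sum of $m$ GSTs. We view such a point as a multigraph with $x_e$ copies of edge $e$.

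An *orientation rooted at $V_r$* is a vector $w\ge0$ on the arcs such that $w_{ij}+w_{ji}=x_{ij}$, the indegree is $0$ at each vertex of $V_r$, and the indegree is $y_i$ at every other vertex $i$. Let $\delta^-(S)$ be the set of arcs entering $S$. Summing indegrees over $S$ gives the identity of [4, Lemma 3c]:

$$\sigma(S)=y(S\cap V_r)+w(\delta^-(S)).\qquad(5)$$

# 3 Two basic decomposable patterns

Both cases rest on the integer form of the orientation argument in [4, Proposition 5].

**Lemma 1.** Let $(x,y)\ge0$ be integer and satisfy (1), (2), and (3) for all $S\supseteq V_r$. Then it has an integer orientation rooted at $V_r$.

**Proof.** Give $y_i$ slots to each vertex $i\notin V_r$. The hypothesis implies (4) for $k=r$, that is, $x(E(S))\le y(S\setminus V_r)$ for all $S$. By Hall's theorem, the edge copies can be assigned to distinct slots, each at one of its ends. By (1) and (2), all slots are filled. Direct each copy towards its slot. ∎

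After orientation, the first case becomes a special case of the arborescence packing theorem of Kamiyama, Katoh and Takizawa [9]. We include a direct proof by the method of Lovász [10].

**Proposition 2.** A pattern with at most one nontrivial node is decomposable.

**Proof.** Let all clusters other than $V_1$ be trivial, and put $R=V\setminus V_1$. We may assume $R\neq\emptyset$. Orient an integer point of $m\mathcal P$ from $V_1$. By (5), we obtain a directed multigraph $D$ with no arc entering a vertex of $V_1$, in which

$$d_D^-(S)+y(S\cap V_1)\ge m\qquad(S\cap R\ne\emptyset).\qquad(6)$$

Here $d^-_D(S)$ counts the arcs entering $S$. We show by induction on $m=y(V_1)$ that any such multigraph contains $m$ arc-disjoint arborescences, of which $y_i$ have root $i$ and vertex set $R\cup\{i\}$, for each $i\in V_1$. By (2), these arborescences use all the arcs and give the required decomposition.

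The case $m=0$ is empty. Otherwise choose $i\in V_1$ with $y_i\ge1$, and obtain $y'$ by lowering $y_i$ by one. We grow an arborescence $F$ from $i$, with vertex set $U\subseteq R\cup\{i\}$, while maintaining

$$\varphi(S):=d^-_{D-F}(S)+y'(S\cap V_1)\ge m-1\qquad(S\cap R\neq\emptyset).$$

This holds initially, when $U=\{i\}$. Call $S$ *tight* if it meets $R$ and $\varphi(S)=m-1$. The set $V$ is tight. By submodularity, if the intersection of two tight sets meets $R$, then it is tight.

Suppose $R\not\subseteq U$, and let $X$ be a minimal tight set meeting $R\setminus U$. The set $X\setminus U$ meets $R$, avoids $i$ and is entered by no arc of $F$. Hence (6) gives $\varphi(X\setminus U)\ge m>\varphi(X)$. Some arc $(j,j')$ of $D-F$ therefore goes from $X\cap U$ to $X\setminus U$, and necessarily $j'\in R$.

If this arc entered a tight set $X'$, then $X\cap X'$ would be a tight set containing $j'$ but not $j$, contrary to the choice of $X$. So the arc can be added to $F$. Once $R\subseteq U$, apply the induction hypothesis to $D-F$ and $y'$. ∎

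The second case uses a separate orientation for each possible root.

**Proposition 3.** A pattern with at most three nodes is decomposable.

**Proof.** The case of one node is clear. With two nodes, Lemma 1 applied to each root gives $x(\delta(i))=y_i$ for all $i$. The $m$ edge copies are then the required GSTs.

Let $K=\{1,2,3\}$, and fix an integer orientation rooted at each cluster. For $\{k,l,r\}=K$, let $E_{kl}$ consist of the edge copies that the orientation rooted at $V_r$ directs from $V_k$ to $V_l$. The six sets $E_{kl}$ partition the edge copies.

Let $i\in V_k$. In the orientation rooted at $V_r$, all edges between $V_r$ and $i$ enter $i$. So $i$ meets $y_i-x(i:V_r)$ members of $E_{lk}$, and it meets

$$x(i:V_l)-\bigl(y_i-x(i:V_r)\bigr)=x(\delta(i))-y_i$$

members of $E_{kl}$. By symmetry, it meets the same number of members of $E_{kr}$. Pair these two families at $i$. Each pair is a GST with centre $i$, and over all $i$ these GSTs use each edge copy once. The number of them containing $i$ is $x(\delta(i))$ minus the number centred at $i$, which is $y_i$. ∎

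# 4 Two composition rules

A *separation* of $H$ is a pair $K_1,K_2$ of proper subsets of $K$ with union $K$ and with no link between $K_1\setminus K_2$ and $K_2\setminus K_1$. Subgraphs of $H$ inherit the cluster sizes.

We use the polymatroid sum theorem [15, Chapters 44 and 46] in the following form. Let $f_1,f_2$ be integer, nondecreasing, submodular set functions that vanish on the empty set. Suppose that $y\ge0$ is integer and $y(I)\le f_1(I)+f_2(I)$ for all $I$. Then $y=z^1+z^2$ for integer vectors $z^t\ge0$ with $z^t(I)\le f_t(I)$ for all $I$.

**Lemma 4.** Let $K_1,K_2$ be a separation of $H$. The pattern is decomposable in each of the following cases.

a) $K_1\cap K_2=\{k\}$, and the patterns on $H[K_1]$ and $H[K_2]$ are decomposable.

b) $K_1\cap K_2=\{r,k\}$ with $r$ trivial, and the patterns on $H[K_1]+rk$ and $H[K_2]+rk$ are decomposable. Here the link $rk$ is added if it is absent.

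**Proof.** Let $(x,y)$ be an integer point of $m\mathcal P$, and let $W_t$ be the union of the clusters of $K_t$.

a) The restriction to $W_t$ satisfies (1) and (3), so $x(E(W_t))\le m(|K_t|-1)$. These two bounds add up to (2), so both are equalities. Decompose both restrictions. Each $i\in V_k$ lies in $y_i$ trees on either side. Pair these trees and take their unions.

b) Write $V_r=\{v\}$. Put $E_1=E(W_1)$ and $E_2=E\setminus E_1$. For $S\subseteq W_t$ and $I\subseteq V_k$, define

$$\sigma_t(S)=y(S)-x(E_t\cap E(S)),\qquad f_t(I)=\min\{\sigma_t(S): I\cup\{v\}\subseteq S\subseteq W_t\}-m.$$

The function $f_t$ is integer and nondecreasing. It is submodular, as one sees by taking the union and intersection of two minimizing sets. Also $f_t(\emptyset)=0$, because $\sigma_t\ge\sigma\ge m$ on sets containing $v$, and $\sigma_t(\{v\})=m$.

Let $S_1,S_2$ attain $f_1(I),f_2(I)$. Both sets contain $I\cup\{v\}$, so

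$$m\le\sigma(S_1\cup S_2)\le\sigma_1(S_1)+\sigma_2(S_2)-m-y(I).$$

This says that $y(I)\le f_1(I)+f_2(I)$. Write $y=z^1+z^2$ on $V_k$, as in the polymatroid sum theorem.

On side $t$, keep the copies of the edges of $E_t$ and add $z^t_i$ *virtual* copies of $\{v,i\}$ for each $i\in V_k$. Constraint (3) holds on that side for sets avoiding $v$, since they contain no virtual copy. For a set $S$ containing $v$, it holds because

$$\sigma_t(S)-z^t(S\cap V_k)\ge\sigma_t(S)-f_t(S\cap V_k)\ge m.$$

In particular, side $t$ has at most $m(|K_t|-1)$ edge copies. Together the two sides have

$$m(|K|-1)+m=m(|K_1|-1)+m(|K_2|-1)$$

copies, so both satisfy (2). Decompose each side into $m$ GSTs.

Fix $i\in V_k$. Of the $y_i$ trees containing $i$ on side $t$, exactly $z_i^t$ use a virtual copy. Since $z_i^1+z_i^2=y_i$, we can pair the trees of the two sides so that each pair contains exactly one virtual copy. Deleting that copy splits one tree into a part containing $v$ and a part containing $i$. The other tree meets these parts only in $v$ and $i$, and reconnects them. Each pair thus gives a GST, and these GSTs sum to $(x,y)$. ∎

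The next lemma shows that the two rules suffice.

**Lemma 5.** Let a tame pattern have at least four nodes and at least two nontrivial nodes, and let $H$ be 2-connected. Then $H$ has a cut of two nodes, at least one of which is trivial.

**Proof.** Suppose not. By (T1) and Menger's theorem, $H$ is not 3-connected. It therefore has a cut $\{s,t\}$, and both $s$ and $t$ are nontrivial.

Each component of $H-\{s,t\}$ contains the interior of an $s$–$t$ path. By (T1), there are exactly two components $C_1,C_2$, the nodes $s,t$ are not adjacent, and neither graph $H_j=H[C_j\cup\{s,t\}]$ contains two internally disjoint $s$–$t$ paths.

Since $H$ is 2-connected, each component left by deleting a cut node of $H_j$ contains $s$ or $t$. The blocks of $H_j$ therefore form a chain from $s$ to $t$. There are at least two of them, since $H_j$ is neither a single link nor 2-connected. Hence $H$ is a ring of at least four such blocks, in which consecutive blocks share one node, called a hinge.

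Any two nonconsecutive hinges form a cut of $H$, so all hinges are nontrivial. If one of the blocks were 2-connected, its hinges would be joined by two paths inside it and by a third around the ring, contradicting (T1). So every block is a link. Then $H$ is a cycle that violates (T2). ∎

**Proposition 6.** Every tame pattern is decomposable.

**Proof.** We use induction on $|K|$. By Propositions 2 and 3, we may assume that there are at least four nodes and at least two nontrivial nodes. If $H$ has a cut node, both sides of a corresponding separation are tame, and Lemma 4a applies.

Otherwise Lemma 5 gives a separation with $K_1\cap K_2=\{r,k\}$ and $r$ trivial. Each graph $H[K_t]+rk$ is connected. It satisfies (T1), because the link $rk$ can be replaced by a path through the other side. It satisfies (T2), because a cycle of nontrivial nodes avoids $r$. Lemma 4b now applies. ∎

# 5 Three obstructions

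Call $(x,y)\in\mathcal P$ a *witness* if $x$ is not a convex combination of the edge vectors of GSTs. We first exhibit witnesses on three small patterns and then extend them.

**Lemma 7.** Each of the following patterns has a witness.

a) The complete graph on four nodes minus one link, with clusters of size two at the nodes of degree three and trivial clusters elsewhere.

b) The graph $K_{2,3}$, with clusters of size two at the nodes of degree three and trivial clusters elsewhere.

c) The cycle of length four, with all clusters of size two.

**Proof.** In each case we give an integer point of $m\mathcal P$ and divide it by $m$. The vector $y$ is constant on each cluster and satisfies (1). The vector $x$ is given by a list of arcs forming a rooted orientation, so (2) holds.

For every cluster other than the root, we list $m$ arc-disjoint paths ending in it, with $y_i$ of them starting at each root vertex $i$. If $S$ includes that cluster, each path starts in $S$ or enters $S$. Constraint (3) then follows from (5). For sets including the root cluster it follows from (5) directly.

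a) Take $m=2$ and clusters $\{u_0,u_1\}$, $\{v_0,v_1\}$, $\{a\}$, $\{b\}$, with root $\{b\}$. The arcs are

$$bu_0,\ bu_1,\ bv_1,\ u_0v_0,\ u_1a,\ v_1a.$$

The path systems are $(bu_0,\ bu_1)$, $(bu_0v_0,\ bv_1)$ and $(bu_1a,\ bv_1a)$. A GST in the support that used $u_0v_0$ would contain no neighbour of $a$. So this edge has positive value but lies in no GST of the support.

b) Take $m=2$ and clusters $\{u_0,u_1\}$, $\{v_0,v_1\}$, $\{a\}$, $\{b\}$, $\{c\}$, with root $\{c\}$. The arcs are

$$cu_0,\ cu_1,\ cv_0,\ cv_1,\ u_0a,\ u_0b,\ v_0a,\ v_1b.$$

The path systems are $(cu_0,\ cu_1)$, $(cv_0,\ cv_1)$, $(cu_0a,\ cv_0a)$ and $(cu_0b,\ cv_1b)$. A GST in the support that used $cu_1$ would need $v_0$ to reach $a$ and $v_1$ to reach $b$. So this edge lies in no GST of the support.

c) Take $m=4$ and clusters $\{a_0,a_1\}$, $\{b_0,b_1\}$, $\{c_0,c_1\}$, $\{d_0,d_1\}$ in cyclic order, the first being the root. Take two copies of the arc $a_1d_1$ and one copy of each of

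$$a_0b_0,\ a_0b_1,\ a_1b_0,\ a_0d_0,\ b_0c_0,\ d_1c_1,\ b_1c_1,\ c_1b_1,\ c_0d_0,\ d_0c_0.$$

The path systems are

$$
\begin{gathered}
(a_0b_0,\ a_0b_1,\ a_1b_0,\ a_1d_1c_1b_1),\qquad
(a_0b_1c_1,\ a_0d_0c_0,\ a_1b_0c_0,\ a_1d_1c_1),\\
(a_0d_0,\ a_0b_0c_0d_0,\ a_1d_1,\ a_1d_1).
\end{gathered}
$$

Every GST satisfies

$$x_{a_0b_0}+x_{a_0b_1}+x_{a_1b_0}+x_{b_1c_1}+x_{c_0d_0}+x_{a_1d_1}\le2.\qquad(7)$$

Indeed, a GST contains at most one of the first three edges. If it contains two of the last three, these are $b_1c_1$ and $a_1d_1$, and then it contains none of the first three. At our point, the left-hand side of (7) equals $9/4$. ∎

**Lemma 8.** Each of the following operations turns a witness into a witness.

a) Add edges with $x_e=0$, or add vertices with $y_i=0$ to existing clusters.

b) Add a trivial cluster $\{v\}$ with $y_v=1$, joined to a single cluster $V_k$ by $x_{vi}=y_i$ for $i\in V_k$.

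c) Add a copy $V_k'=\{i':i\in V_k\}$ of a cluster, with $y_{i'}=x_{ii'}=y_i$. Then transfer to $V_k'$ the edges between $V_k$ and one of its former neighbouring clusters.

**Proof.** Constraints (1) and (2) are preserved in each case.

a) Constraint (3) is unaffected, and a convex combination can use only edges of the support.

b) For a set $S$ of old vertices, (4) gives $\sigma(S\cup\{v\})=1+\sigma(S)-y(S\cap V_k)\ge1$. The vertex $v$ is a leaf of every GST. Deleting it would turn a convex combination for the new edge vector into one for the old.

c) Let $S'$ include a cluster, and let $S$ be its image when each $i'$ is identified with $i$. Then $S$ includes a cluster. The vertices $i,i'$ and the edge $ii'$ together contribute $y_i$ to $\sigma(S')$ if $i\in S$, and zero otherwise. The other edges inside $S'$ map injectively into $E(S)$. Hence $\sigma(S')\ge\sigma(S)\ge1$.

The edges $ii'$ have total value one, and a GST contains at most one of them. Every tree in a convex combination for the new edge vector would therefore contain exactly one. Contracting it would give a convex combination for the old edge vector. ∎

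We can now state the characterization.

**Theorem 9.** For a pattern $(H,n)$, the following statements are equivalent.

a) The pattern is tame.

b) The pattern is decomposable.

c) $\mathcal P=\mathcal Q$ for every instance on the pattern.

d) On $G(H,n)$, the minimum of $cx$ over $\mathcal P$ equals the optimal GMSTP value for every $c\in[1,2]^E$.

**Proof.** Proposition 6 shows that a) implies b). Every extreme point of $\mathcal P$ is rational, so some multiple of it is an integer point of $m\mathcal P$. Thus b) implies c). Clearly c) implies d).

Suppose that the pattern is not tame. If (T1) fails, at most one of the three paths is a single link. Start from Lemma 7a if there is such a path, and from Lemma 7b otherwise. Bring the paths to their required lengths by applying Lemma 8c to their trivial inner clusters. If (T2) fails, start from Lemma 7c and lengthen the cycle by Lemma 8c.

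Since $H$ is connected, its remaining nodes can be attached one at a time by Lemma 8b. Lemma 8a then gives a witness $(x,y)$ on $G(H,n)$. By separation, some cost vector makes $x$ strictly cheaper than every GST. Because of (2), this remains true after multiplying the costs by a positive number and adding a common constant. The costs can therefore be placed in $[1,2]$, and d) fails. ∎

By [4], statements c) and d) apply equally to *dcsub*, *mflow* and *fcut*. The costs in d) satisfy the triangle inequality. Tameness can be tested in polynomial time: (T1) is a maximum flow condition, and (T2) says that each block of the subgraph induced by the nontrivial nodes has at most three nodes.

The theorem also gives information on instances that are not tame. The *support pattern* of a point of $\mathcal P$ keeps the vertices with $y_i>0$ and the links carrying an edge with $x_e>0$. Its nontrivial clusters are those on which $y$ is fractional.

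**Corollary 10.**

a) In any instance, a point of $\mathcal P$ with a tame support pattern belongs to $\mathcal Q$. Hence the support pattern of every fractional extreme point violates (T1) or (T2).

b) Let $R\subseteq K$, and impose integrality in *ucsub* only on the $y$ variables of the clusters in $R$. The resulting program gives the optimal GMSTP value on $G(H,n)$ for all edge costs if and only if the pattern becomes tame when $n_k$ is replaced by 1 for all $k\in R$.

**Proof.**

a) By (4), $x_{ij}\le y_i$, so the vertices with $y_i=0$ can be deleted. The support pattern is connected, since $\sigma(V)=1$ and each component contributes at least one to $\sigma(V)$. Now apply Theorem 9c.

b) If the reduced pattern is tame, so is the support pattern of every feasible point, and a) applies. Otherwise the reduced pattern has a witness. Its extension by zeros is a witness that meets the imposed integrality conditions, and some cost vector separates it from the GSTs. ∎

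# 6 Two weaker subpacking formulations

In this section $m=1$ and $G=G(H,n)$. The formulation *usub* replaces (3) by

$$\sigma(S)\ge y_i\qquad(i\in S\subseteq V).\qquad(8)$$

The formulation *dsub* also requires an orientation rooted at $V_1$. By (5) and Lemma 1, applied after scaling, this amounts to imposing (3) for $S\supseteq V_1$.

Let $A$ be the set of trivial nodes in the case of *usub*, and this set together with node 1 in the case of *dsub*. Each polytope is then described by nonnegativity, (1), (2), (8), and (3) for the sets including a cluster of $A$. Denote it by $\mathcal P_A$. We say that $k\notin A$ *separates* $A$ if $A$ meets at least two components of $H-k$.

**Proposition 11.** $\mathcal P_A=\mathcal P$ if and only if every node outside $A$ that has a nontrivial neighbour separates $A$. Consequently, $\mathcal P_A=\mathcal Q$ if and only if this condition holds and the pattern is tame.

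**Proof.**

a) Assume the condition. Take a point of $\mathcal P_A$ and a set $S\supseteq V_k$ that includes no cluster of $A$. If all neighbours of $k$ are trivial, no edge inside $S$ meets $V_k$. Then $\sigma(S)=1+\sigma(S\setminus V_k)\ge1$ by (8).

Otherwise $k$ separates $A$. Write $V=W_1\cup W_2$, where $W_1\cap W_2=V_k$, every edge lies inside one of the two sets, and each set includes a cluster of $A$. Then

$$\sigma(S)=\sigma(S\cup W_1)+\sigma(S\cup W_2)-\sigma(V)\ge1+1-1=1.$$

b) Suppose that $k\notin A$ has a nontrivial neighbour $l$ and does not separate $A$. The component of $H-k$ containing $l$ and its complement in $K$ are both connected, and one of them includes $A$. Call that one $K_1$ and the other $K_2$. All nodes of $K_2$ are nontrivial. Write $\{k,l\}=\{k_1,k_2\}$ with $k_t\in K_t$.

Take two GSTs on the clusters of $K_1$ that use different vertices $i_0,i_1$ of $V_{k_1}$. Take two vertex-disjoint GSTs on the clusters of $K_2$, and join each of them to $i_0$ through its vertex in $V_{k_2}$. Let $(x,y)$ be half the sum of these four trees and two edges. It satisfies (1) and (2).

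Let $S_1$ be the part of a set $S$ on the side of $K_1$. On that side the point is an average of GSTs, so (3) and (8) hold there. On the other side, direct the edges away from $i_0$. Each vertex with $y_i=1/2$ then has one entering edge, of value $1/2$. Hence $\sigma(S)\ge\sigma(S_1)$.

If $S$ contains such a vertex, then also $\sigma(S)\ge1/2$: either $i_0\in S_1$, or one of the entering edges comes from outside $S$. Thus $(x,y)\in\mathcal P_A$. However, $\sigma(V_{k_2}\cup\{i_0\})=1/2$, so $(x,y)\notin\mathcal P$.

The last assertion follows from $\mathcal Q\subseteq\mathcal P\subseteq\mathcal P_A$ and Theorem 9. ∎

The polytopes of *ucut*, *usub* and *dcut* all contain that of *dsub* [4]. Hence, if $|K|\ge2$ and all clusters are nontrivial, none of the four weaker polytopes equals $\mathcal Q$ on $G(H,n)$, even when $H$ is a tree.

# 7 Facets with large coefficients

The witness of Lemma 7c is removed by the simple inequality (7), which resembles the odd-cycle inequalities of [5]. One might hope that a few such families would complete the description for four clusters. We show that no family with small coefficients can do so.

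The reason is that four clusters suffice to encode the line sums of three-way tables with three layers. De Loera and Onn [2] proved that such tables are universal for linear programming, and their theorem suggested the result below. Our proof is direct and uses the classical construction of sums by parallel lines.

A *point* is a triple $p=(p_1,p_2,p_3)$ with zero sum. Write $[s,t]=(s,t,-s-t)$ and $o=[0,0]$. A *line* $\ell=(d,h)$ of *direction* $d\in\{1,2,3\}$ consists of the points with $p_d=h$. For a finite set $\Pi$ of points, let $\Lambda$ be the set of lines meeting $\Pi$. A *realization* assigns a point $\tilde p$ to each $p\in\Pi$ and a number $\tilde h_\ell$ to each $\ell\in\Lambda$, so that $\tilde p_d=\tilde h_\ell$ whenever $p$ lies on $\ell=(d,h)$.

Let $a_1,\dots,a_q$ be distinct positive integers that can all be obtained from 1 by a total of $\nu$ additions, where earlier results may be reused. Binary expansion shows that this is always possible with $\nu\le2\sum_t\log_2a_t$.

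**Lemma 12.** There is a set $\Pi$ containing $o$ and all the points $[a_t,0]$, with $|\Pi|,|\Lambda|\le3\nu+6$, such that every realization has the form $\tilde p=\tilde o+\lambda p$ for some real $\lambda$.

**Proof.** Start with $o$, $[1,0]$ and $[0,1]$. The three pairs among them lie on lines of the three directions, which forces the stated form on these points. A new point lying on two earlier lines of different directions must have the same form, since two coordinates determine a point.

Call $s$ available if $[s,0]$ and $[0,s]$ are present. If $s$ and $t$ are available, add $[s,t]$, $[s+t,0]$ and $[0,s+t]$, in this order. Each lies on two earlier lines of different directions, and $s+t$ becomes available. We start with three points and six lines, and each addition creates at most three of each. ∎

**Theorem 13.** Let $N\ge3\nu+8$, and let $G=G(H,n)$, where either

a) $H$ has a cycle of length at least four and all clusters have size $N$, or

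b) $H$ is complete with at least six nodes, two clusters have size $N$ and all others are trivial.

Then $\mathcal Q$ has a facet whose slacks at certain GSTs $U_1,\dots,U_q$ are positive and proportional to $a_1,\dots,a_q$. In particular, in both cases and for every $N\ge11$, any linear description of $\mathcal Q$ in the variables $(x,y)$ with integer coefficients has a coefficient of absolute value at least

$$\frac{2^{\lfloor(N-8)/3\rfloor}}{4|K|}.$$

**Proof.** Take $\Pi$ and $\Lambda$ from Lemma 12, and put $\ell_t=(1,a_t)$. Call a pair $(p,\ell)\in\Pi\times\Lambda$ *admissible* if $p$ lies on $\ell$, or if it is one of the pairs $(o,\ell_t)$.

In each case we construct a face $F$ of $\mathcal Q$. Its extreme points include two GSTs $T^+(p,\ell)$ and $T^-(p,\ell)$ for each admissible pair. Put $U_t=T^-(o,\ell_t)$, and let $Z$ be the set of all other extreme points of $F$. The face will have two properties.

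- **(F1)** For every affine function $s$ vanishing on $Z$, there are points $\tilde p$ and numbers $\tilde h_\ell$ such that $s(T^+(p,\ell))-s(T^-(p,\ell))=\tilde p_d-\tilde h_\ell$ for every admissible pair, where $d$ is the direction of $\ell$.
- **(F2)** Some affine function vanishes on $Z$ and takes the value $a_t$ at $U_t$ for every $t$.

We first show that these properties imply the theorem. By (F2), the convex hull of $Z$ is a nonempty proper face of $F$, and hence a face of $\mathcal Q$. It is the intersection of the facets of $\mathcal Q$ containing it, so one of these facets does not contain $F$.

Let $s$ be the slack of any inequality defining that facet. It vanishes on both trees of every pair in which $p$ lies on $\ell$, so the data in (F1) form a realization. Lemma 12 gives

$$s(U_t)=\tilde h_{\ell_t}-\tilde o_1=\lambda a_t.$$

Here $\lambda>0$, because $s$ is nonnegative and does not vanish on all of $F$.

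For the coefficient bound, take $\nu=\lfloor(N-8)/3\rfloor$, $a_1=1$ and $a_2=2^\nu$. Every description contains an inequality defining this facet. If its coefficients are integers, then $s(U_1)\ge1$, and so $s(U_2)\ge2^\nu$. A slack is the difference between the left-hand sides at two GSTs, and each GST has $2|K|-1$ nonzero coordinates. Some coefficient therefore has absolute value at least $2^\nu/(4|K|)$.

It remains to construct $F$. We may work in a subgraph of $G$, since deleting edges gives a face. Unused vertices are left isolated.

a) First let $H$ be a cycle of length four. Take the clusters

$$V_1=\Pi,\qquad V_2=\Lambda,\qquad V_3=\{\ell':\ell\in\Lambda\}\cup\{\alpha\},\qquad V_4=\{p':p\in\Pi\}\cup\{\beta\}.$$

Use the edges $\alpha p'$ and $p'p$ for all $p$, the edges $\ell\ell'$ and $\ell'\beta$ for all $\ell$, and the edge $p\ell$ for each admissible pair. Distinguishing whether $\alpha$, $\beta$ or neither is selected shows that the GSTs are exactly the paths

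$$T_1(p,\ell)=\alpha\,p'\,p\,\ell,\qquad T_2(p,\ell)=p'\,p\,\ell\,\ell',\qquad T_3(p,\ell)=p\,\ell\,\ell'\,\beta$$

with $(p,\ell)$ admissible. We call the subscript the *type* of the tree.

The functions $x_{\alpha p'}$, $x_{p'p}-x_{\alpha p'}$ and $y_p-x_{p'p}$ indicate that a GST contains $p$ and has type 1, 2 and 3, respectively. The functions $y_\ell-x_{\ell\ell'}$, $x_{\ell\ell'}-x_{\ell'\beta}$ and $x_{\ell'\beta}$ do the same for $\ell$. On the GSTs, every coordinate other than the $x_{p\ell}$ is a sum of such indicators. Hence the restrictions of affine functions to the GSTs are precisely the functions

$$s(T_\tau(p,\ell))=e_{p\ell}+f_\tau(p)-g_\tau(\ell),\qquad(9)$$

with $e,f,g$ arbitrary.

For each line $\ell$, of direction $d$, set the indicator of $\ell$ and type $d$ to zero. These indicators are nonnegative, so this defines a face $F$. For each admissible pair there remain the two trees $T^+=T_{d+1}$ and $T^-=T_{d+2}$, with subscripts taken modulo 3. Property (F1) follows from (9) with

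$$\tilde p_d=f_{d+1}(p)-f_{d+2}(p),\qquad \tilde h_\ell=g_{d+1}(\ell)-g_{d+2}(\ell),$$

since the three coordinates of $\tilde p$ sum to zero.

Conversely, we can choose $f$ and $g$ so that $\tilde p=p$ and $\tilde h_\ell=h$ for all $p$ and all $\ell=(d,h)$. We can then choose $e$ so that $s$ vanishes on every $T^+$. This gives $s(T^-(p,\ell))=h-p_d$, which proves (F2).

Now let $H$ be any connected graph with a cycle of length at least four. Partition its nodes into four connected sets that are linked cyclically. Keep a spanning tree in each set and one link between each two consecutive sets. Number the vertices of every cluster from 1 to $N$. On each link of the four spanning trees, keep only the edges joining equal numbers, and require one of them to be used. This defines a face in which all clusters of a set select the same number. That face is affinely isomorphic to the polytope $\mathcal Q$ of the cycle of length four, since the additional coordinates are zero or copies of $y$ coordinates. It therefore contains a copy of $F$ as a face.

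b) Take $V_1=\Pi$, $V_2=\Lambda\cup\{\alpha,\beta\}$ and trivial clusters $\{z_0\},\dots,\{z_3\}$. Join any further trivial cluster to $z_0$ only. Join $\beta$ and every $p$ to each of $z_0,\dots,z_3$, and join $\alpha$ to $z_0$. Join every line of direction $d$ to $z_d$, and add the edge $p\ell$ for each admissible pair.

Let $F$ be the face on which

- a selected point $p$ uses the edge $pz_0$,
- a selected line uses an edge to $\Pi$, and
- a selected $\alpha$ or $\beta$ uses all its edges.

These conditions turn valid inequalities of the forms $x_{ij}\le y_i$ and $x(\ell:V_1)\le y_\ell$ into equalities, so they do define a face.

An admissible pair $(p,\ell)$, with $\ell$ of direction $d$, gives two GSTs of $F$. In $T^+$, all of $z_0,\dots,z_3$ are attached to $p$. In $T^-$, the vertex $z_d$ is attached to $\ell$ instead. The remaining GSTs of $F$ are two for each $p$: one selects $\alpha$ and attaches $z_1,z_2,z_3$ to $p$, and the other selects $\beta$ and attaches them to $\beta$.

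Let $s$ vanish on $Z$. Denote its coefficients on $x_{pz_d}$ and $x_{\ell z_d}$ by $f_d(p)$ and $g(\ell)$. Comparing the last two trees shows that $f_1(p)+f_2(p)+f_3(p)$ is a constant $\gamma$, independent of $p$. Thus (F1) holds with $\tilde p_d=f_d(p)-\gamma/3$ and $\tilde h_\ell=g(\ell)-\gamma/3$.

For (F2), take $f_d(p)=p_d$ for $d=1,2,3$ and $g(\ell)=h$ for $\ell=(d,h)$, with all other terms zero. This function equals $h-p_d$ at $T^-(p,\ell)$ and vanishes at every other extreme point of $F$. ∎

The two cases of the theorem match the two basic cases of Section 3. The formulation is exact with three clusters, while four can require exponential coefficients. It is exact with one nontrivial cluster, while two can require exponential coefficients.

**Corollary 14.** For a fixed connected cluster graph $H$, the following statements are equivalent.

a) $H$ has no cycle of length at least four.

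b) $\mathcal P=\mathcal Q$ on $G(H,n)$ for all cluster sizes $n$.

c) When all clusters have size $N$, the polytope $\mathcal Q$ has a linear description in $(x,y)$ with integer coefficients of absolute value $2^{o(N)}$.

**Proof.** Three internally disjoint paths between two nodes of a simple graph contain a cycle of length at least four. So a) makes every pattern on $H$ tame, and Theorem 9 gives b). The coefficients of (1)–(3) lie in $\{0,\pm1\}$, so b) implies c). By Theorem 13a, c) implies a). ∎

# 8 Conclusion

The common relaxation of *ucsub*, *dcsub*, *mflow* and *fcut* is exact on all instances of a pattern precisely when the pattern is tame. Tame patterns are assembled by two composition rules from patterns with at most three clusters and patterns with at most one nontrivial cluster. On every other pattern, a failure of the bound can be derived from one of three examples with at most eight vertices. When cluster sizes are unrestricted, adding inequalities with subexponential integer coefficients in $(x,y)$ does not enlarge the class of cluster graphs on which the formulation is exact.

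These results have two limits. The characterization concerns patterns, so a particular sparse graph on a pattern that is not tame may still have $\mathcal P=\mathcal Q$. The coefficient bound concerns the edge and vertex variables, and does not apply to formulations with additional variables.
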